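# On the Emergence of Lost-in-the-Middle in Optimally Trained Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of position bias have studied attention rollout, networks at initialization, and particle models with prescribed weights. They leave open whether a complete transformer, free to choose its weights, can avoid losing the middle of its context. We answer this question for long contexts of length $N$, attention logits of size $o(\log N)$, and evidence that is spread over a passage at the scale of sampling noise. The model may have value projections, residual connections, normalization, MLPs, local attention and fixed rotary encodings. With $L$ global attention layers, it retains position only through polynomials of degree below $L$ in $\log(N/j)$. In a sufficiently wide model without positional encoding, almost every choice of weights retains all of these polynomials. Reading passage $w$ out of $M$ therefore takes depth $\Theta\big(w^2\log\frac{M+1}{w}\big)$. This is logarithmic in $M$ for the first passage, linear for the last, and quadratic in the middle. Between the last two scales, every model trained to optimality on position-unbiased data is nearly perfect at both ends and near chance in the middle. Rotating queries and keys by the logarithm of the position removes the effect with one layer.

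## 1 Introduction

Language models use information at the ends of a prompt more reliably than information in its middle (Liu et al., 2024). Wu et al. (2025) traced part of this position bias to the causal mask, proving that products of causal attention matrices concentrate on the first token. Their experiments raised two further issues. Two-layer models without positional encoding (PE) learned to favor the first position, but not the middle or the last. Also, a U-shaped accuracy curve appeared mainly when the training data favored both ends.

Products of attention matrices cannot settle these issues. Value matrices can amplify or cancel the contribution of a path, MLPs act between attention layers, and training adjusts both. A bias in the rollout, or at initialization, might disappear once the weights are optimized. This leads to the following question:

> *Which positions can a causal transformer read when all of its weights are chosen as well as possible?*

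We answer it by identifying the statistical information in the last hidden state. In the long-context limit, that state is equivalent to $L$ Gaussian measurements of the evidence, taken against the first $L$ Laguerre polynomials in log-position. These functions resolve the two ends of the context much more finely than its interior.

**Our contributions are as follows:**

- We prove a normal form for the last hidden state of a complete causal transformer and determine exactly what can be decoded from it. Additional heads, width or local layers do not raise the limit.
- We determine, up to universal constants, the depth needed to read each position. The hardest position lies at the fraction $e^{-1/2}\approx0.61$ of the context.
- We show that optimal training on unbiased data produces lost-in-the-middle, with an accuracy gap approaching the largest possible value.
- We give a PE, independent of the context length, that removes the effect.

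**Table 1.** Questions about position bias and the corresponding results.

| Question | Result |
|---|---|
| What do values, residual connections and MLPs change? | Theorem 4.1 |
| How much positional information does the causal mask supply? | Theorem 4.2, Corollary 4.3 |
| Why is the first position easier than the last? | Theorem 4.4 |
| Does lost-in-the-middle need biased training data? | Theorem 4.5 |
| Can a PE remove it? | Theorem 4.6 |

## 2 Related Work

**Theories of position bias.** Herasimchyk et al. (2026) add residual mixing to the rollout of Wu et al. (2025) and obtain U-shaped profiles. Chowdhury (2026) models initialization by powers of the Cesàro averaging matrix and derives the kernels $\log^k(1/t)/k!$, which also appear here. Huan and Yuan (2026) give sufficient conditions for a U-shaped gradient profile.

The closest work is by Duerinckx, Geshkovski and Rossi (2026). They linearize a causal particle system on the circle around its mean-field limit. For prescribed weights and a decay mask, they prove that the $O(1/N)$ correction to a retrieval score is U-shaped. We also linearize around a mean field. Our results concern all admissible weights of the full architecture, including optimal ones, and accuracy differences of order one. The advantage of the last passage in our results requires no decay mask.

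**Position without a PE.** Kazemnejad et al. (2023) show that a causal transformer with unrestricted weights can recover positions. Furuya, de Hoop and Peyré (2026) prove universality across lengths when the normalized position is part of the input, and show that positional scores alone do not suffice. We quantify what the mask supplies at each depth when weights are controlled.

**Borrowed ideas.** Reduction to a Gaussian experiment is Le Cam's method (van der Vaart, 1998). Orthogonal polynomial projections are a designed form of memory in HiPPO (Gu et al., 2020), whereas here the mask forces them. Logarithms of positions or distances have been used in PEs by Li et al. (2024) and Anson et al. (2025). Our contribution on that point is the separation from ordinary rotary encoding (RoPE).

## 3 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$. The standard normal distribution function is $\Phi$. The context length $N$ tends to infinity while the vocabulary, widths, numbers of layers and number of passages stay fixed. Weights may depend on $N$.

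### 3.1 Contexts and the Retrieval Task

Let $\mu$ be a distribution with full support on a finite vocabulary $\mathcal V$. Let $s:\mathcal V\to\mathbb R$ have mean $0$ and variance $1$ under $\mu$. The value $s(a)$ says how strongly token $a$ supports the answer "yes".

The first and last $r=N^{o(1)}$ tokens are fixed, and represent a system prompt and a question. The final token is the same for all $N$. The remaining tokens are called *free*.

Divide $(0,1]$ into $M\ge2$ passages $I_w=((w-1)/M,w/M]$. Put $u_w=\sqrt M\,\mathbf 1_{I_w}$ and $\mathcal S_M=\operatorname{span}\{u_1,\dots,u_M\}$. For an *evidence profile* $f\in\mathcal S_M$, the free tokens are independent with

$$\mathbb P_f(x_j=a)=\mu(a)\big(1+N^{-1/2}f(j/N)\,s(a)\big).$$

The evidence shifts the sum of $s$ over a passage by order $\sqrt N$, the size of its chance fluctuation.

In the *retrieval task*, an answer $y\in\{\pm1\}$ and a passage $w\in[M]$ are drawn uniformly and independently. The context is drawn with $f=y\lambda u_w$, where $\lambda>0$ is fixed. The model sees the context and must output $y$. We write $\operatorname{acc}_N(w)$ for its accuracy conditional on $w$.

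This is the scale at which the other passages act as distractors. Much weaker evidence is undetectable, and much stronger evidence can be found by averaging the whole context. The task favors no position: a reader that sums $s$ separately over each passage has the same limiting accuracy for every $w$.

### 3.2 Transformer Layers

Position $i$ carries a clock $\omega_i=i\theta\in(\mathbb R/2\pi\mathbb Z)^p$, and its initial state is $h_i=\operatorname{Emb}(\omega_i,x_i)$. Sinusoidal PE and RoPE are represented by storing sines and cosines of the clock in extra coordinates. A model without PE ignores the clock.

Each layer has one of two forms:

$$\text{local:}\qquad h_i'=F(h_i,h_{i-1},\dots,h_{i-m})+\varepsilon_i,$$

$$\text{global:}\qquad h_i'=F\Big(h_i,\ \frac1i\sum_{j\le i}\kappa(h_i,h_j)\Big)+\varepsilon_i .$$

States with nonpositive index are zero. The maps vary from layer to layer, and the windows $m$ sum to less than $r$. The terms $\varepsilon_i$ may depend on the input and absorb boundary effects. **We write $L\ge1$ for the number of global layers.** A head $\Psi$ maps the final state $h_N$ to a distribution over a fixed finite set of answers.

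Causal softmax attention is a global layer. For each attention head, $\kappa$ lists $e^{\text{score}}$ and $e^{\text{score}}\cdot\text{value}$, and $F$ takes their ratio. Residual connections, normalization and MLPs are part of $F$.

By a *standard transformer* of width $d$ we mean a stack of residual blocks, each with causal softmax attention and an MLP. Both sublayers read the normalized state $h/\sqrt{|h|^2+\epsilon_0}$, with $\epsilon_0>0$ fixed. The value dimensions of the heads sum to $d$, and the activation is real analytic, such as GELU or SiLU.

## 4 Main Results

A model is *admissible* if it satisfies the following assumptions.

**A1.** The maps $\operatorname{Emb}$, $F$ and $\kappa$ are smooth. They and their partial derivatives of each fixed order are bounded by $N^{o(1)}$. Also $|\varepsilon_i|\le N^{o(1)}/i$.

**A2.** The frequencies $\theta$ are fixed. For some $c,\gamma>0$, every $n\in\mathbb Z^p$ satisfies either $n\cdot\theta\in2\pi\mathbb Z$ or $\operatorname{dist}(n\cdot\theta,2\pi\mathbb Z)\ge c|n|^{-\gamma}$.

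**A3.** The head $\Psi$ is $O(N^{1-\delta})$-Lipschitz for some $\delta>0$.

Assumption A1 covers bounded weights, as in Wu et al. (2025). More generally it covers weights of size $N^{o(1)}$ with logits of size $o(\log N)$. It allows sliding windows, fixed decay masks and short prefix masks. Assumption A2 holds for the usual RoPE frequencies. Appendix A verifies these statements. Assumption A3 allows nonlinear heads with much larger gain than the $\sqrt N$ needed to bring the evidence to unit scale.

### 4.1 The Causal Mask: One Positional Feature per Layer

Let $z_j=(\omega_j,x_{j-r+1},\dots,x_j)$ be the local context at position $j$, padded arbitrarily at the start.

**Theorem 4.1.** *Under A1–A2, there are a deterministic vector $c$ and functions $g_0,\dots,g_{L-1}$, bounded by $N^{o(1)}$, such that*

$$\mathbb E_0\Big|\,h_N-c-\frac1N\sum_{k<L}\sum_{j\le N}g_k(z_j)\log^k\frac Nj\,\Big|\le N^{-1+o(1)} .$$

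The weights decide which local features $g_k$ are collected. They do not affect the family of functions that weights those features across the context. That family is

$$\mathcal P_L=\operatorname{span}\{\log^k(1/t):k<L\},\qquad t=j/N .$$

It has the orthonormal basis $p_k(t)=\operatorname{Lag}_k(\log(1/t))$, where $\operatorname{Lag}_k$ is the $k$th Laguerre polynomial. Let $\Pi$ be the orthogonal projection onto $\mathcal P_L$, let $\hat f=(\langle f,p_k\rangle)_{k<L}$, and let $Z\sim\mathcal N(0,I_L)$.

**Theorem 4.2.**

*(a) For every admissible model there are randomized decision rules $\psi_N$ on $\mathbb R^L$ such that, for all $f\in\mathcal S_M$,*

$$\mathbb E_f\,\Psi(h_N)-\mathbb E\,\psi_N(Z+\hat f)\longrightarrow0 .$$

*(b) Consider a standard transformer with $L$ blocks, no PE, and width at least $(L+1)|\mathcal V|$. For Lebesgue-almost every fixed choice of weights and embeddings, there are a matrix $B$ and a vector $c$ such that $\sqrt N\,B(h_N-c)$ converges in law to $Z+\hat f$ under every $\mathbb P_f$.*

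Thus no admissible model learns more about the profile than $Z+\hat f$ reveals, and a generic model learns exactly that much. Define the *retained fraction* of passage $w$ by

$$\rho_w=\|\Pi u_w\|^2\in[0,1].$$

**Corollary 4.3.**

*(a) Every admissible model satisfies $\limsup_N\operatorname{acc}_N(w)\le\Phi(\lambda\sqrt{\rho_w})$. For each $w$, and almost all weights in Theorem 4.2(b), the sign of a fixed affine function of $h_N$ attains this value.*

*(b) For every $L$ and $\eta>0$ there is $f\in\mathcal S_{L+1}$ with the following property. Every admissible model with $L$ global layers distinguishes $\mathbb P_f$ from $\mathbb P_{-f}$ with limiting accuracy $1/2$. A standard transformer with $L+1$ blocks achieves accuracy at least $1-\eta$.*

**Does the mask simulate a PE?** Kazemnejad et al. (2023) proposed that it does. Wu et al. (2025) proposed that it supplies only a preference for early tokens. In our regime it supplies exactly $L$ positional features, and width cannot replace a missing one.

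### 4.2 Resolution: A U-Shaped Law

Define

$$D_w=w^2\log\frac{M+1}{w},\qquad K_L(t)=\sum_{k<L}p_k(t)^2 .$$

The function $K_L$ is the reciprocal of the Laguerre Christoffel function. It describes short passages, since $M\rho_{\lceil tM\rceil}\to K_L(t)$ as $M\to\infty$.

**Theorem 4.4.** *For all $L\ge1$, $M\ge2$ and $w\in[M]$,*

$$1-8\sqrt{D_w/L}\ \le\ \rho_w\ \le\ 16\sqrt{L/D_w}.$$

*Moreover, $K_L(1)=L$, and $K_L(t)\to\infty$ as $t\to0$ if $L\ge2$. For fixed $t\in(0,1)$, as $L\to\infty$,*

$$K_L(t)=\frac{\sqrt L}{\pi t\sqrt{\log(1/t)}}+O(\log L).$$

Retaining any fixed fraction in $(0,1)$ of passage $w$ therefore takes depth $\Theta(D_w)$. The three cases of interest are

$$D_1=\log(M+1),\qquad D_{\lceil tM\rceil}\sim M^2t^2\log(1/t),\qquad D_M\sim M .$$

The middle expression is largest at $t=e^{-1/2}$.

**A small example.** Take $L=2$ and $M=3$. Since $p_0=1$ and $p_1=1+\log t$, integration gives $(\rho_1,\rho_2,\rho_3)\approx(0.74,\,0.36,\,0.55)$. The beginning is already the easiest to read and the middle the hardest.

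### 4.3 Optimal Training on Unbiased Data

Corollary 4.3 allows a different readout for each position. We now require one model to serve all positions. An admissible model is *optimally trained* if its average accuracy $M^{-1}\sum_w\operatorname{acc}_N(w)$ converges to the best limiting value among admissible models with $L$ global layers.

**Theorem 4.5.** *Let $\lambda=8\sqrt{\log M}$, so that a reader of the passage sums has limiting accuracy at least $1-1/M$ at every position. Optimally trained models exist, and all have the same limiting profile $\operatorname{acc}(w)=\lim_N\operatorname{acc}_N(w)$. There is a universal constant $C$ such that*

$$\operatorname{acc}(w)\ge1-\frac1M\quad\text{whenever }L\ge CD_w .$$

*For every $L$ and $w$,*

$$\operatorname{acc}(w)\le\frac12+13\Big(\frac{L\log^2M}{D_w}\Big)^{1/4}.$$

*The upper bound also holds for $\limsup_N\operatorname{acc}_N(w)$ in every admissible model.*

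For large $M$ this gives three regimes.

| Depth | First passage | Middle passages | Last passage |
|---|---|---|---|
| $C\log(M+1)\le L\ll M/\log^2M$ | $1-o(1)$ | at most $\frac12+o(1)$ | at most $\frac12+o(1)$ |
| $CM\le L\ll M^2/\log^2M$ | $1-o(1)$ | at most $\frac12+o(1)$ | $1-o(1)$ |
| $L\ge CM^2$ | $1-o(1)$ | $1-o(1)$ | $1-o(1)$ |

**The role of data.** The first row is pure primacy, qualitatively as observed in shallow models without PE by Wu et al. (2025). The second row is lost-in-the-middle, although the training distribution treats all passages equally. The upper bound applies to every admissible model, so oversampling middle passages cannot repair it.

### 4.4 A Remedy: Rotating by Log-Position

Ordinary RoPE rotates the query and key at position $j$ by an angle proportional to $j$. We replace this angle by $\tau\log j$.

**Theorem 4.6.** *Let $\lambda=8\sqrt{\log M}$ and $\eta>0$. There is a one-block standard transformer with rotary angles $\tau\log j$, and a head satisfying A3, such that*

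$$\liminf_N\operatorname{acc}_N(w)\ge1-1/M-\eta\qquad\text{for every }w\in[M].$$

*The block, its weights and $\tau$ are independent of $N$.*

With ordinary fixed-frequency RoPE, one global layer has $\rho_w=1/M$, however many heads it uses. Fixed-frequency rotations average out within each long passage. Logarithmic rotations give scores that depend on $j/N$, so they continue to distinguish passages at every length.

## 5 Conclusion

We determined what a complete causal transformer can retain about the location of diffuse evidence. The answer depends only on the number of global layers. It yields primacy, lost-in-the-middle and uniformly good retrieval as three successive regimes of optimally trained models.

The scope has limits. We take $N\to\infty$ at fixed width and depth, with independent background tokens. We allow polynomial gain in the head but not inside the layers. Attention with logits of order $\log N$ can isolate a single token and is outside A1. Global RoPE with wavelengths comparable to the context is outside A2. Finally, we characterize optima, do not analyze gradient descent, and report no experiments. For design, the results imply that a model which reads the middle at smaller depth must leave at least one of our assumptions. Theorem 4.6 gives one way to do so.

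## A Verification of the Assumptions

Suppose the weights are $N^{o(1)}$ and the content logits are bounded by $b=o(\log N)$. Suppose also that the activation and its derivatives grow at most polynomially. Then all states have size $N^{o(1)}$.

Truncate the scores smoothly outside $[-b,b]$. Modify the reciprocal of the averaged softmax denominator below $e^{-b}$, and cut off the maps outside a ball containing all states. The computation is unchanged, and the resulting maps satisfy A1. For fixed weights the same argument needs no growth condition.

The common masks fit as follows.

- Sliding-window attention with a relative PE is a local layer and needs no clock.
- A decay mask with fixed positive slope can be truncated to a window of length $\lceil\log^2N\rceil$. The error is smaller than every power of $N$.
- A prefix mask of length $N^{o(1)}$ changes the output at position $i$ by at most $N^{o(1)}/i$. So does a bounded relative bias that is constant beyond distance $N^{o(1)}$.
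- A layer with both local and global heads is a local layer that writes to extra coordinates, followed by a global layer.

The usual RoPE frequencies are rational powers of an integer, hence algebraic. Liouville's inequality bounds a nonzero $|n\cdot\theta|$ below by an inverse power of $|n|$. For $0<|k|=O(|n|)$, the number $n\cdot\theta/(2k)$ has bounded degree and height polynomial in $|n|$. The distance from $\pi$ to an algebraic number of bounded degree is at least a constant times an inverse power of its height (Mahler, 1953). This gives A2.

## B Proof of Theorem 4.1

We work under $\mathbb P_0$. Write $X=\tilde O(a)$ if $\|X\|_{L^q}\le N^{o(1)}a$ for every fixed $q<\infty$, uniformly in the position indices. Such bounds multiply, by Hölder's inequality.

Let $\mathbb T$ be the closure of $\{j\theta:j\in\mathbb Z\}$. Let $\nu$ be the product of Haar probability measure on $\mathbb T$ and $\mu^{\otimes r}$. A *kernel* is a function of several local contexts that is smooth in their clocks, with derivatives of each order, including zero, bounded by $N^{o(1)}$. It is *centered* in an argument if its $\nu$-integral over that argument vanishes identically.

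### B.1 Auxiliary results

Suppose $g$ is a kernel of the clock alone, with Haar mean zero on $\mathbb T$. Its Fourier modes with $n\cdot\theta\in2\pi\mathbb Z$ are constant on $\mathbb T$, and their coefficients sum to zero. By A2, every other mode has partial sums $O(|n|^\gamma)$ along the orbit. Smoothness and summation by parts give, for any interval $J$ and weights $b_j$,

$$\Big|\sum_{j\in J}b_jg(\omega_j)\Big|\le N^{o(1)}\Big(\max_j|b_j|+\sum_j|b_{j+1}-b_j|\Big).\tag{1}$$

**Lemma B.1.** *Fix an integer $k\ge0$.*

*(a) If the kernel $G(z,z')$ is centered in $z'$, then*

$$\sum_{j\le i}G(z_i,z_j)\log^k(i/j)=\tilde O(\sqrt i).$$

*(b) If the kernel $G(z,z',z'')$ is centered in $z'$ and in $z''$, then*

$$\sum_{l\le j\le i}\frac{\log^k(j/l)}{j}\,G(z_i,z_j,z_l)=\tilde O(1).$$

*Proof.* In each centered argument, split $G$ into its average over that argument's tokens and the remainder. We call these the clock part and the token part. The clock part has Haar mean zero. The token part has mean zero over the tokens for every value of the clock. The splittings in different arguments commute.

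We use Burkholder's inequality in the form $\|\sum_jX_j\|_{L^q}\le C_q(\sum_j\|X_j\|_{L^q}^2)^{1/2}$, valid for martingale differences and $q\ge2$ (Hall and Heyde, 1980).

(a) The clock part is $\tilde O(1)$ by (1). In the token part, discard the $O(r)$ indices with $j<2r$ or $j>i-r$. Given $z_i$, the remaining terms in each residue class modulo $r$ are independent and centered. Apply the inequality to each class.

(b) For a clock part in $z''$, sum first over $l$ and use (1). The total is at most $N^{o(1)}\sum_j1/j$.

For a clock part in $z'$, sum first over $j$. The weights $j^{-1}\log^k(j/l)$ are unimodal with maximum $O(1/l)$. The total is at most $N^{o(1)}\sum_l1/l$.

It remains to treat the token part in both arguments. Discard the pairs with $j>i-r$, $l<2r$ or $l>j-r$. Their total absolute weight is $N^{o(1)}$. For $j\le i-r$, let

$$X_j=\frac1j\sum_{2r\le l\le j-r}\log^k(j/l)\,G(z_i,z_j,z_l).$$

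Conditioning on $z_i,z_j$ and arguing as in (a) gives $X_j=\tilde O(j^{-1/2})$. Integrating over the tokens of $z_j$ gives $\mathbb E[X_j\mid z_i,x_1,\dots,x_{j-r}]=0$. Hence the $X_j$ in each residue class modulo $r$ are martingale differences. Their sum is $\tilde O\big((\sum_j1/j)^{1/2}\big)=\tilde O(1)$. ∎

### B.2 Proof of Theorem 4.1

Say that a sequence of states has *order $\ell$* if

$$h_i=H(z_i)+\Delta_i+\tilde O(1/i),\qquad \Delta_i=\frac1i\sum_{k<\ell}\sum_{j\le i}G_k(z_i,z_j)\frac{\log^k(i/j)}{k!},\tag{2}$$

where $H$ and $G_k$ are kernels and each $G_k$ is centered in its second argument. Lemma B.1(a) gives $\Delta_i=\tilde O(i^{-1/2})$. The embeddings have order $0$. Throughout the induction, each argument of a kernel looks back no farther than the sum of the local windows used so far.

**Smooth maps preserve the order.** Taylor's formula and A1 give

$$F(h_i)=F(H(z_i))+DF(H(z_i))\Delta_i+\tilde O(1/i).$$

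This has the form (2). The same holds when $F$ acts on a concatenation of $N^{o(1)}$ sequences of order $\ell$. The term $\varepsilon_i$ is absorbed in the error.

**Local shifts preserve the order.** Consider $h_{i-a}$ with $a\le m$. For $i\le4r$, all terms are bounded by $N^{o(1)}$, which is $\tilde O(1/i)$. For larger $i$, replace $i-a$ by $i$ in the prefactor, summation limit and logarithm of $\Delta_{i-a}$. This costs $N^{o(1)}/i$. The dependence on $z_{i-a}$ can be written as dependence on $z_i$, because $\omega_{i-a}=\omega_i-a\theta$ and the windows sum to less than $r$.

**Global averaging raises the order by at most one.** Put $Q(z,z')=\kappa(H(z),H(z'))$. Let $Q_1$ and $Q_2$ be the Jacobians of $\kappa$ in its two arguments, evaluated at the same point. A bar denotes the $\nu$-average over $z'$. Since $i^{-1}\sum_{j\le i}(1/i+1/j)=\tilde O(1/i)$, Taylor's formula gives

$$\frac1i\sum_{j\le i}\kappa(h_i,h_j)=\frac1i\sum_{j\le i}\Big[Q(z_i,z_j)+Q_1(z_i,z_j)\Delta_i+Q_2(z_i,z_j)\Delta_j\Big]+\tilde O(1/i).$$

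The first term is $\bar Q(z_i)$ plus a term of (2) with $k=0$ and kernel $Q-\bar Q$. The second is $\bar Q_1(z_i)\Delta_i+\tilde O(1/i)$, by Lemma B.1(a).

For the third term, expand $\Delta_j$ and define

$$G_k^+(z,z'')=\int Q_2(z,z')\,G_k(z',z'')\,d\nu(z').$$

This kernel is centered in $z''$. The difference $Q_2(z,z')G_k(z',z'')-G_k^+(z,z'')$ is centered in both $z'$ and $z''$. By Lemma B.1(b), the third term equals

$$\frac1i\sum_{k<\ell}\sum_{l\le i}G_k^+(z_i,z_l)\sum_{j=l}^i\frac{\log^k(j/l)}{j\,k!}+\tilde O(1/i).$$

Comparison with an integral shows that the inner sum is $\log^{k+1}(i/l)/(k+1)!+O(1/l)$. The $O(1/l)$ terms contribute $\tilde O(1/i)$. The average therefore has order $\ell+1$.

The final states have order $L$. Since $z_N$ is deterministic, the theorem follows with $c=H(z_N)$ and $g_k=G_k(z_N,\cdot)/k!$. ∎

## C Proof of Theorem 4.2 and Corollary 4.3

### C.1 Auxiliary results

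The head can magnify directions in which $h_N$ has very small variance. We therefore need a Gaussian approximation that allows degenerate covariance.

**Lemma C.1.** *Let $x_1,\dots,x_N$ be independent. Let $V_j\in\mathbb R^n$ depend only on $x_{j-r+1},\dots,x_j$, where $n$ is fixed, $r=N^{o(1)}$ and $|V_j|\le N^{-1/2+o(1)}$. Fix $\eta\in(0,1/2)$, put $\sigma=N^{-1/2+\eta}$, and let $\Gamma$ be an independent standard Gaussian vector. Then $T=\sum_jV_j+\sigma\Gamma$ is at total variation distance $o(1)$ from the Gaussian with the same mean and covariance.*

*Proof.* Center the $V_j$ and let $\Sigma=\operatorname{Cov}T$. For $\xi\in\mathbb R^n$, put $\zeta=\Sigma^{-1/2}\xi$ and $X=\sum_j\zeta\cdot V_j$. The characteristic function $\chi$ of $\Sigma^{-1/2}T$ satisfies

$$\chi(\xi)=e^{-\sigma^2|\zeta|^2/2}\,\mathbb Ee^{\mathrm iX},\qquad |\xi|^2=\operatorname{Var}X+\sigma^2|\zeta|^2.\tag{3}$$

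We show that $\chi$ converges to $e^{-|\xi|^2/2}$ in $L^1(\mathbb R^n)$. Fourier inversion and Scheffé's lemma then finish the proof.

*Pointwise convergence.* Fix $\xi$, so that $|\zeta|\le|\xi|/\sigma$. The Doob martingale differences $X_j$ of $X$ are bounded by $N^{-\eta+o(1)}$. Each depends only on $x_{j-r+1},\dots,x_j$. The sum of their conditional variances has mean $\operatorname{Var}X\le|\xi|^2$. Its variance is at most $2r\max_j\|X_j\|_\infty^2\operatorname{Var}X=o(1)$.

A martingale with uniformly vanishing increments, whose conditional variances sum in probability to a constant, is asymptotically normal (Hall and Heyde, 1980, Corollary 3.1). Apply this along subsequences on which $\operatorname{Var}X$ converges. Then (3) gives $\chi(\xi)\to e^{-|\xi|^2/2}$.

*Domination when $|\zeta|\le N^{\eta/2}/\sigma$.* Divide the positions into consecutive blocks of length $r$. Each window meets at most two adjacent blocks. Let $U_b$ be the sum of the terms $\zeta\cdot V_j$ whose windows meet block $b$. For large $N$, $|U_b|\le1/2$.

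Let $v_b$ be the conditional variance of $U_b$ given the blocks of opposite parity. It depends only on blocks $b\pm1$. Given the blocks of one parity, $X$ is a constant plus the sum of the independent $U_b$ of the other parity. The Efron–Stein inequality for these two groups gives $\operatorname{Var}X\le\sum_b\mathbb Ev_b$. Hence some residue class $\mathcal B$ modulo $4$ has $\sum_{b\in\mathcal B}\mathbb Ev_b\ge\operatorname{Var}X/4$. The $v_b$ in this class are independent.

Since $\cos y\le1-y^2/3$ for $|y|\le1$, the conditional expectation of $e^{\mathrm iU_b}$ has modulus at most $e^{-v_b/3}$. Using $v_b\le1/4$,

$$|\mathbb Ee^{\mathrm iX}|\le\prod_{b\in\mathcal B}\mathbb Ee^{-v_b/3}\le\prod_{b\in\mathcal B}e^{-\mathbb Ev_b/4}\le e^{-\operatorname{Var}X/16}.$$

By (3), $|\chi(\xi)|\le e^{-|\xi|^2/16}$ in this region.

*The remaining frequencies.* Their contribution to $\int|\chi|$ is at most

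$$\sigma^{-n}(\det\Sigma)^{1/2}\int_{|v|>N^{\eta/2}}e^{-|v|^2/2}\,dv .$$

This tends to zero because the prefactor is polynomial in $N$. ∎

### C.2 Proof of Theorem 4.2(a)

Define

$$W(\varphi)=N^{-1/2}\sum_{j\text{ free}}\varphi(j/N)\,s(x_j).$$

Extend $p_0,\dots,p_{L-1}$ by $\varphi_1,\dots,\varphi_q$ to an orthonormal basis of $\mathcal P_L+\mathcal S_M$. Put $Y=(W(p_k))_{k<L}$, $R=(W(\varphi_k))_{k\le q}$ and

$$S=N^{-1/2}\sum_{k<L}\ \sum_{2r\le j\le N-r}g_k(z_j)\log^k(N/j).$$

By Appendix B, $h_N=c+N^{-1/2}S+\tilde O(1/N)$ under $\mathbb P_0$.

**Covariances.** Every fixed function in $\mathcal P_L+\mathcal S_M$ has polylogarithmic supremum and variation on $[1/N,1]$. Riemann sums of products of these functions therefore have error $N^{-1+o(1)}$. This remains true after shifting an index by at most $r$ or deleting $O(r)$ terms. In particular, the covariance matrix of $(Y,R)$ is the identity up to $N^{-1+o(1)}$.

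For $0\le a<r$, write $\gamma_{k,a}(\omega_j)=\mathbb E_0[g_k(z_j)s(x_{j-a})]$. Then

$$\operatorname{Cov}(S,W(\varphi))=\frac1N\sum_{k,a}\ \sum_{2r\le j\le N-r}\gamma_{k,a}(\omega_j)\log^k(N/j)\,\varphi\Big(\frac{j-a}N\Big).$$

By (1), we may replace each $\gamma_{k,a}$ by its Haar mean $\bar\gamma_{k,a}$. Up to an error $N^{-1+o(1)}$, the covariance is

$$\sum_{k,a}\bar\gamma_{k,a}\,\langle\log^k(1/t),\varphi\rangle .$$

This vanishes when $\varphi\perp\mathcal P_L$. Thus the cross-covariance between $(S,Y)$ and $R$ is at most $N^{-1+o(1)}$.

**Gaussian replacement.** We may assume $\delta<1/2$. Let $\sigma=N^{-1/2+\delta/2}$ and add independent Gaussian noise of size $\sigma$ to $(S,Y,R)$. Lemma C.1 applies.

Whiten the noisy blocks $(S,Y)$ and $R$ separately. Their cross-covariance is then at most $\sigma^{-1}N^{-1+o(1)}=o(1)$. The dimension is fixed, so deleting this cross-covariance changes the Gaussian law by $o(1)$ in total variation.

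We can therefore couple the noisy vector with a Gaussian vector $(S^*,Y^*,R^*)$ so that they agree with probability $1-o(1)$, and $R^*$ is independent of $(S^*,Y^*)$. Both $Y^*$ and $R^*$ are centered, with covariance tending to the identity. Since $N^{1-\delta}N^{-1/2}\sigma\to0$, A3 gives

$$\Psi(h_N)-\Psi(c+N^{-1/2}S^*)\longrightarrow0\quad\text{in probability}.$$

**Change of measure.** The likelihood ratio $\Lambda=d\mathbb P_f/d\mathbb P_0$ satisfies $\mathbb E_0\Lambda^2\le e^{\|f\|_\infty^2}$. Expanding the logarithm and using the law of large numbers gives

$$\log\Lambda=W(f)-\|f\|^2/2+o_{\mathbb P}(1).$$

Write $W(f)=\hat f\cdot Y+b\cdot R$, where $|\hat f|^2+|b|^2=\|f\|^2$, and set

$$\Lambda^*=e^{\hat f\cdot Y^*-|\hat f|^2/2}\;e^{b\cdot R^*-|b|^2/2}.$$

The difference $\Lambda-\Lambda^*$ tends to zero in probability and is bounded in $L^2$. It therefore tends to zero in $L^1$.

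Define $\psi_N(y)=\mathbb E[\Psi(c+N^{-1/2}S^*)\mid Y^*=y]$, which does not depend on $f$. Integrating out the independent vector $R^*$ gives

$$\mathbb E_f\Psi(h_N)=\mathbb E\big[\psi_N(Y^*)\,e^{\hat f\cdot Y^*-|\hat f|^2/2}\big]+o(1)=\mathbb E\,\psi_N(Z+\hat f)+o(1).$$

The last step uses total variation convergence of $Y^*$ to $Z$ and the $L^2$ bound on the exponential. ∎

### C.3 Proof of Theorem 4.2(b)

Without clocks or local layers, the kernels of Appendix B depend on one token per argument. Thus $c$ and $g_k$ are independent of $N$. Choose an orthonormal basis $s_1=s,s_2,\dots,s_{|\mathcal V|-1}$ of the centered functions on $\mathcal V$, and write $g_k=\sum_qv_{k,q}s_q$.

The construction of the vectors $v_{k,q}$ uses finite sums, products, and evaluations of the layer maps and their derivatives. The cutoffs of Appendix A can be chosen inactive at these evaluations. All denominators are positive, so the $v_{k,q}$ are real analytic in the parameters. If they are linearly independent for one parameter choice, their Gram determinant is nonzero almost everywhere.

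We exhibit such a choice. Use $L+1$ registers of dimension $|\mathcal V|-1$ and one further coordinate. Embed token $a$ with $(s_q(a))_q$ in register $0$ and zeros in the other registers. Use the further coordinate to give all embeddings the same norm $\beta$.

Set queries, keys and MLP outputs to zero. Let block $k$ average register $k-1$ of the normalized states, multiply by $\sqrt{\beta^2+\epsilon_0}$, and write the result to register $k$.

The $s_q$ are centered, so $H(a)$ in (2) remains the embedding at every layer. The correction $\Delta_i$ lies in registers $1,\dots,L$ and is orthogonal to every $H(a)$. On these registers, the derivative of the normalization is multiplication by $(\beta^2+\epsilon_0)^{-1/2}$. The recursion of Appendix B now shows that $k!\,v_{k,q}$ is the $q$th unit vector of register $k+1$. These vectors are independent.

Whenever they are independent, a linear map of $\sqrt N(h_N-c)$ recovers each $W(\log^k(1/t))$, $k<L$, up to $o_{\mathbb P}(1)$. Hence $\sqrt N\,B(h_N-c)=Y+o_{\mathbb P}(1)$ for some $B$. This also holds under $\mathbb P_f$, since $\Lambda$ is bounded in $L^2$. Under $\mathbb P_f$, Lindeberg's theorem shows that $Y$ converges in law to $Z+\hat f$. ∎

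### C.4 Proof of Corollary 4.3

The best test between $Z+\hat f$ and $Z-\hat f$ uses the sign of the inner product with $\hat f$ and has accuracy $\Phi(|\hat f|)$. Taking $f=\lambda u_w$ in Theorem 4.2 proves (a).

For (b), a dimension count gives a nonzero $f\in\mathcal S_{L+1}$ orthogonal to $\mathcal P_L$. Every model with $L$ global layers then has limiting accuracy $1/2$. The function $f$ changes sign at most $L$ times. A polynomial $p$ in $\log(1/t)$ with simple zeros at these changes lies in $\mathcal P_{L+1}$, and its sign can be chosen so that $\langle f,p\rangle>0$. Thus $f$ has nonzero projection onto $\mathcal P_{L+1}$. Multiply $f$ by a large constant and apply Theorem 4.2(b). ∎

## D Proof of Theorem 4.4

### D.1 Auxiliary results

Put $a(t)=t\sqrt{\log(1/t)}$ and $\mathcal E(g)=\int_0^1a^2(g')^2$. The $p_k$, $k\ge0$, form a complete orthonormal system. The Laguerre differential equation and recurrence (Szegő, 1975, §5.1) become

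$$-(a^2p_k')'=kp_k,\qquad \log(1/t)\,p_k=(2k+1)p_k-(k+1)p_{k+1}-kp_{k-1}.$$

The function $a^2p_k'$ vanishes at both endpoints. Integration by parts gives $\int a^2g'p_k'=k\langle g,p_k\rangle$ when $g$ is Lipschitz or a polynomial in $\log t$. Bessel's inequality for $\mathcal E$ then gives $\sum_kk\langle g,p_k\rangle^2\le\mathcal E(g)$. Hence, for Lipschitz $g$,

$$\|g-\Pi g\|^2\le\mathcal E(g)/L.\tag{4}$$

For $p\in\mathcal P_L$ with $\|p\|=1$, the differential equation and the absolute row sums of the recurrence give

$$\mathcal E(p)\le L,\qquad\int_0^1\log(1/t)\,p^2\le4L.\tag{5}$$

Finally, $a'\le\sqrt{\log(1/t)}$ and $ap^2\to0$ at zero. Integrating $(ap^2)'$ and using Cauchy–Schwarz with (5) yields

$$a(t)p(t)^2\le\sqrt{4L}+2\sqrt{\mathcal E(p)}\le4\sqrt L.\tag{6}$$

### D.2 Proof of Theorem 4.4

**Upper bound.** Taking suprema over unit vectors $p\in\mathcal P_L$,

$$\rho_w=\sup_p\langle u_w,p\rangle^2\le\sup_p\int_{I_w}p^2.$$

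For $w\ge2$, let $\alpha=\log\frac M{w-1}$ and $\beta=\log\frac Mw$. Then $\alpha-\beta\le2/w$ and $\alpha\ge\log\frac{M+1}w$. By (6),

$$\rho_w\le8\sqrt L\,(\sqrt\alpha-\sqrt\beta)\le8\sqrt L\,\frac{\alpha-\beta}{\sqrt\alpha}\le16\sqrt{L/D_w}.$$

For $w=1$, (5) gives $\rho_1\le4L/\log M\le8L/D_1$. The claim follows from $\rho_1\le\sqrt{\rho_1}$.

**Lower bound.** We have $M^2\max_{I_w}a^2\le2D_w$. For $w\ge2$, this follows from $\frac M{w-1}\le\big(\frac{M+1}w\big)^2$. For $w=1$, it follows because $a$ increases on $(0,1/2]$.

Let $\eta=\sqrt{D_w/L}$. The claim is trivial if $\eta>1/2$. Otherwise let $g$ be the trapezoid supported on $I_w$, of height $\sqrt M$, with two linear ramps of length $\eta/M$. Then $\|u_w-g\|^2=2\eta/3$ and $\mathcal E(g)\le4D_w/\eta$. By (4),

$$1-\rho_w\le\big(\|u_w-g\|+\|g-\Pi g\|\big)^2\le\big(\sqrt{2/3}+2\big)^2\eta\le8\eta .$$

**The profile.** The endpoint statements follow from $p_k(1)=1$ and $p_1=1+\log t$. For fixed $v=\log(1/t)>0$, Fejér's formula (Szegő, 1975, Theorem 8.22.1) states

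$$\operatorname{Lag}_k(v)=\pi^{-1/2}e^{v/2}(kv)^{-1/4}\cos\big(2\sqrt{kv}-\pi/4\big)+O(k^{-3/4}).$$

Consequently,

$$p_k(t)^2=\frac{1+\sin(4\sqrt{kv})}{2\pi t\sqrt{kv}}+O(1/k).$$

Sum over $1\le k<L$. Comparison with an integral bounds the oscillating part by $O(\log L)$, and the rest gives the stated main term. ∎

## E Proof of Theorem 4.5

Let $q_{w,y}$ be the density of $Z+y\lambda\hat u_w$, and put $q_y=M^{-1}\sum_wq_{w,y}$. The Bayes rule $\psi^*$ for this Gaussian problem answers $+1$ when $q_+>q_-$.

**Existence.** By Theorem 4.2(a), no admissible model exceeds the Bayes accuracy in the limit. By Theorem 4.2(b), the accuracy of any Lipschitz rule $\psi$ is attained by the head $\psi(\sqrt N\,B(h_N-c))$. Lipschitz rules approximate $\psi^*$ in $L^1(q_++q_-)$. Letting the approximation improve slowly with $N$ gives an optimally trained model whose head is $O(N^{2/3})$-Lipschitz.

**Uniqueness of the profile.** Identify a rule with its probability of answering $+1$. For any optimally trained model, the rules in Theorem 4.2(a) have vanishing excess risk:

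$$\int|\psi_N-\psi^*|\,|q_+-q_-|\longrightarrow0 .$$

The first coordinate has mean $\pm\lambda/\sqrt M$ under $q_\pm$. Thus the analytic function $q_+-q_-$ is not identically zero, and so it is nonzero almost everywhere. It follows that $\psi_N\to\psi^*$ in probability under every $q_{w,y}$. Therefore $\operatorname{acc}_N(w)$ converges to the accuracy of $\psi^*$ at $w$.

**Lower bound.** Suppose $L\ge72^2D_w$. Theorem 4.4 gives $1-\rho_w\le1/9$. For $v\ne w$, orthogonality gives

$$|\langle u_v,\Pi u_w\rangle|=|\langle u_v,\Pi u_w-u_w\rangle|\le1/3 .$$

Hence, for every $v$,

$$\|\Pi(u_w+u_v)\|\ge\langle\Pi(u_w+u_v),u_w\rangle\ge8/9-1/3>1/2 .$$

Under $(w,+)$, the Bayes rule can err only where $\sum_vq_{v,-}\ge q_{w,+}$. Its error probability is therefore at most

$$\sum_v\int\sqrt{q_{v,-}\,q_{w,+}}=\sum_ve^{-\lambda^2\|\Pi(u_w+u_v)\|^2/8}\le Me^{-\lambda^2/32}=\frac1M .$$

The case $(w,-)$ is symmetric. The passage sums $(W(u_v))_v$ converge to a Gaussian vector with mean $(\langle f,u_v\rangle)_v$ and identity covariance. The same calculation, without $\Pi$, proves the statement about their reader.

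**Upper bound.** Corollary 4.3(a) and Theorem 4.4 bound the limiting accuracy of every admissible model by

$$\Phi(\lambda\sqrt{\rho_w})\le\frac12+\frac{32\sqrt{\log M}}{\sqrt{2\pi}}\Big(\frac L{D_w}\Big)^{1/4},$$

and $32/\sqrt{2\pi}<13$. ∎

## F Proof of Theorem 4.6

Choose a small $t_0>0$ and put $\tau=\pi/\log(1/t_0)$. The map $t\mapsto\cos(\tau\log t)$ is a homeomorphism from $[t_0,1]$ onto $[-1,1]$. We can therefore choose continuous functions $F_w:[-1,1]\to[0,\sqrt M]$ such that $F_w(\cos(\tau\log t))$ is arbitrarily close to $u_w$ in $L^2(t_0,1)$. The interval $(0,t_0)$ adds at most $Mt_0$ to the squared distance.

By the Weierstrass theorem, $F_w(v)$ is a uniform limit of polynomials in $e^v$. Thus, for suitable $t_0$ and $n$, each $u_w$ is as close as we wish to a linear combination $\varphi_w$ of

$$a_k(t)=\exp\big(k\cos(\tau\log t)\big),\qquad k=0,\dots,n .$$

Choose embeddings of equal norm with one coordinate equal to $1$ and another equal to $s(x_j)$. Give attention head $k$ constant, parallel query and key vectors in one rotary plane, scaled so that its logit is $k\cos(\tau\log(j/i))$. Let its value be $s(x_j)$, written to a coordinate of its own. At the last position, $\sqrt N$ times this coordinate is

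$$\sqrt N\,\frac{\sum_ja_k(j/N)\,s(x_j)}{\sum_ja_k(j/N)}=\frac{W(a_k)}{\int_0^1a_k}+o_{\mathbb P}(1).$$

A linear map of norm $O(\sqrt N)$ therefore recovers $(W(\varphi_w))_w$ up to $o_{\mathbb P}(1)$. Under $\mathbb P_f$, this vector converges to a Gaussian with means $\langle f,\varphi_w\rangle$ and covariances $\langle\varphi_w,\varphi_v\rangle$. As $\varphi_w\to u_w$, these laws converge to the limiting laws of the passage sums.

By Appendix E, there is a Lipschitz rule on the passage sums with accuracy at least $1-1/M-\eta/2$ at every position. Choose the $\varphi_w$ close enough to the $u_w$ that the accuracy of this rule changes by at most $\eta/2$ under each of the $2M$ hypotheses. Composing the rule with the linear map gives an $O(\sqrt N)$-Lipschitz head with the required accuracy. ∎
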